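\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\T}[1]{\mathtt{#1}}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\form}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\zs}{\bar{\mathtt z}}
\newcommand{\ws}{\bar{\mathtt w}}

\title{A Degree Hierarchy for Size-Change Termination\\
in the Simply Typed $\lambda$-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size-change analysis of Jones and Bohr proves call-by-value termination
of $\lambda$-expressions, and of regular sets of them. It rejects some simply
typed terms, a failure they trace to imprecise flow analysis. We ask how much
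can be gained by allowing an arbitrary finite control-flow abstraction and
arbitrary notions of size, computable or not.

First, a one-line simply typed program over Church numerals has no size-change
proof in which each size is read from a single variable. Its $\eta$-contraction
is accepted by the original analysis. Second, say that a measure has degree $d$
if it is a sum of functions of at most $d$ variables each. This includes all
polynomials of degree $d$ in arbitrary sizes. For every $d\geq1$ we give a simply
typed program over Church numerals that has a size-change proof of degree $d+1$
and none of degree $d$. Third, for every fixed $d$, there are closed simply
typable terms of length $O(N)$ whose size-change proofs of degree $d$ are at
least as large as a tower of $N$ twos.
\end{abstract}

\tableofcontents

\section{Introduction}

Jones and Bohr \cite{JB08} carried the size-change principle \cite{LJB01} over
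to the untyped call-by-value $\lambda$-calculus. Their analysis rests on two
choices: a finite approximation of control flow, and an order in which a closure
is larger than its parts. It handles both a single closed term and a program
whose inputs range over a regular set, such as the Church numerals.

They conjectured that every simply typed term would be accepted. Sereni found a
counterexample, and \cite[Section 7.8]{JB08} attributes it to the first choice,
the flow analysis. Better flow analysis does repair any one terminating closed
term, because its exact call graph is finite and acyclic. This leaves two
questions. How expensive is the repair? And is there any repair, by changing
either choice or both, for programs that take inputs?

\subsection*{Contribution of this paper}

We call a size-change proof a \emph{certificate}. It has a finite control graph
and finitely many \emph{measures}, which are functions from states to a linear
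order. The only restriction we impose is on how a measure combines the values of
different variables. A \emph{unary} measure reads one variable. A measure of
\emph{degree} $d$ is a sum of functions that read at most $d$ variables each.
Finite case distinctions are allowed in both. The certificates found in
\cite{JB08} are unary. We prove the following.

\begin{enumerate}[(1)]
\item With $\T I=\lambda\T{x.x}$ and $\T n$ ranging over the Church numerals,
the simply typed program
\[
 \T n\ \bigl(\lambda\T r.\lambda\T k.\lambda\T z.\,
      \T r\,(\lambda\T w.\,\T{r\,k\,w})\,\T z\bigr)\
      (\lambda\T k.\lambda\T z.\,\T{k\,z})\ \T I\ \T I
\]
has no unary certificate (Theorem \ref{thm-unary}). So no finite flow
abstraction, no depth of inspection of closures and no order on values will make
the analysis accept it.

\item For each $d\geq1$, a simply typed program with $d+1$ Church numerals as
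inputs has a certificate of degree $d+1$ and none of degree $d$
(Theorem \ref{thm-degree}). So sums of sizes, or polynomials of any fixed degree
in them, do not suffice either.

\item For each fixed $d$, certificates of degree $d$ for closed simply typable
terms must have non-elementary size in the worst case
(Theorem \ref{thm-closed}).
\end{enumerate}

The lower bounds do not assume that the measures are computable, that they
respect the subclosure order, or even that their range is well-founded.

\subsection{Related work}

\subsubsection*{Size-change analysis of higher-order programs}

The closest work is that of Sereni and Jones \cite{SJ05} and Sereni
\cite{Ser06,Ser07}. It develops analyses that look deeper into closures and use
finer call graphs, compares their power, and shows that size-change termination
does not subsume simple typability. As far as we know, the negative results in
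this line concern particular call graph constructions and a particular order on
closures. Ours hold for all finite call graphs and all orders on values at once.
Nguyen et al.\ \cite{NGTV19} observe that continuation-passing style troubles
static size-change analysis because continuations are conflated. Our programs
also pass continuations.

\subsubsection*{General measures and ranking functions}

Size-change graphs over freely chosen orders or measures are used by Thiemann
and Giesl \cite{TG05} and by Manolios and Vroon \cite{MV06}. Our certificates
are of that kind. Ben-Amram \cite{BA02} limits first-order size-change
termination by a growth argument: only multiply recursive functions are
obtained. Our obstruction is of a different nature, since the program in (1)
runs in exponential time. Lee \cite{Lee09} and Ben-Amram \cite{BA10} turn
size-change proofs into ranking functions built from lexicographic tuples.
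Lemma \ref{lem-stall} was suggested by those results, and its refinement of
control points by order information resembles the elaboration of \cite{BA10}.
We prove it directly.

\subsubsection*{Typed $\lambda$-calculi}

Numerical measures of whole simply typed terms go back to Gandy \cite{Gan80},
and our upper bound is a small interpretation in that spirit. The layered
continuations in our programs resemble those of Danvy and Filinski \cite{DF90}.
Short typed terms that denote towers of twos are classical; see \cite{Sta79}.

\section{The call-by-value $\lambda$-calculus}

We use the environment semantics of \cite[Section 3]{JB08}, and write
application by juxtaposition.

\begin{defi}[States, evaluation and calls]
A \emph{state} $\T e:\rho$ is a $\lambda$-expression with an environment that
binds its free variables to values. A \emph{value} is a state whose expression
is an abstraction. States that differ only in the bindings of variables that are
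not free are equal. Evaluation $\Downarrow$ and the calls $\to_r,\to_d,\to_c$
are the least relations such that
\[
\begin{array}{ll}
 v\Downarrow v\text{ for every value }v, & \T x:\rho\Downarrow\rho(\T x),\\[1mm]
 \T e_1\T e_2:\rho\to_r\T e_1:\rho, &
 \T e_1\T e_2:\rho\to_d\T e_2:\rho\ \text{ if }\T e_1:\rho\Downarrow v
   \text{ for some }v,\\[1mm]
 \T e_1\T e_2:\rho\to_c\T e_0:\rho_0[\T x\mapsto v] &
 \text{if }\T e_1:\rho\Downarrow\lambda\T x.\T e_0:\rho_0
   \text{ and }\T e_2:\rho\Downarrow v,\\[1mm]
 s\Downarrow v & \text{if }s\to_c s'\text{ and }s'\Downarrow v.
\end{array}
\]
A \emph{program} $\T P$ is a closed expression. A \emph{call chain} of $\T P$ is
a sequence of calls, of any of the three kinds, that starts at $\T P:[\,]$.
\end{defi}

A program terminates if and only if it has no infinite call chain
\cite[Section 3]{JB08}. For values $u=\lambda\T x.\T e:\rho$ and $v$, let
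$u\cdot v$ be the value of $\T e:\rho[\T x\mapsto v]$, if there is one. This
operation associates to the left.

\begin{defi}
A program is an \emph{$n$-iterator} if it evaluates to a value $u$ with the
following property. For all values $f$ and $v$, the value $u\cdot f$ is defined,
and $u\cdot f\cdot v=f\cdot(f\cdot(\cdots(f\cdot v)))$, with $n$ copies of $f$,
whenever the right side is defined.
\end{defi}

The Church numeral $\underline n=\lambda\T s.\lambda\T z.\T s^n(\T z)$ is an
$n$-iterator. Put $\T E_1=\underline2$ and $\T E_{N+1}=\T E_N\,\underline2$, and
put $\tow(1)=2$ and $\tow(N+1)=2^{\tow(N)}$. We use the simple types
$\tau_0=\alpha\to\alpha$ and $\tau_{l+1}=\tau_l\to\tau_l$, so that
$\tau_{l+1}=\tau_l\to\tau_{l-1}\to\cdots\to\tau_0\to\tau_0$. Every Church
numeral has type $\tau_l$ for every $l\geq2$.

\begin{lem}\label{lem-tower}
$\T E_N$ is a $\tow(N)$-iterator, and has type $\tau_l$ for every $l\geq2$.
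\end{lem}

\begin{proof}
Use induction on $N$. Let $t$ be the value of $\underline2$. For every $f$, the
value $t\cdot f$ is defined and acts as $f$ applied twice. If $\T E_N$ is an
$n$-iterator with value $u$, then $\T E_{N+1}$ has value $u\cdot t$. Moreover
$u\cdot t\cdot f=t\cdot(\cdots(t\cdot f))$ is defined and acts as $f$ applied
$2^n$ times. For the typing, give $\T E_N$ the type $\tau_{l+1}$.
\end{proof}

\section{Size-change proofs with arbitrary measures}

\subsection{Certificates}

\begin{defi}
Let $W$ be a linearly ordered set and $M$ a finite set of functions from states
to $W$, called \emph{measures}.
\begin{enumerate}[(1)]
\item A \emph{size-change graph} is a set of arcs $(\mu,\rhd,\mu')$, where
$\mu,\mu'\in M$ and $\rhd$ is $\geq$ or $>$. It is \emph{safe} for $(s,s')$ if
$\mu(s)\rhd\mu'(s')$ for each of its arcs.
\item A \emph{thread} in a sequence $G_0,G_1,\ldots$ of graphs is a sequence of
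arcs $(\mu_t,\rhd_t,\mu_{t+1})\in G_t$, for all $t$ from some point on. It has
\emph{infinite descent} if infinitely many of its arcs are strict.
\end{enumerate}
\end{defi}

\begin{defi}
A \emph{certificate} for a set $\PP$ of programs consists of $W$, $M$ and a
finite directed multigraph whose edges carry size-change graphs. Its nodes are
called \emph{control points}. Two conditions must hold.
\begin{enumerate}[(1)]
\item \emph{Safety.} For every finite call chain $s_0\to\cdots\to s_T$ of a
program in $\PP$ there is a path $q_0,\ldots,q_T$ in which the edge taken from
$q_t$ to $q_{t+1}$ carries a graph that is safe for $(s_t,s_{t+1})$.
\item \emph{The size-change condition.} The graphs along every infinite path
have a thread of infinite descent.
\end{enumerate}
\end{defi}

If the measures take their values in a well-ordered set, a certificate proves
that all programs in $\PP$ terminate. Control points need not be program
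positions. They may hold any finite amount of information about the state, the
input or the history of the computation.

\subsection{The degree of a certificate}

Some restriction on measures is needed. Otherwise ``the length of the longest
sequence of calls from $s$'' would certify every set of terminating programs.

\begin{defi}
Let $\varphi$ be a function from states to $W$.
\begin{enumerate}[(1)]
\item $\varphi$ is \emph{unary} if, for each expression $\T e$, the element
$\varphi(\T e:\rho)$ depends on at most one of the values $\rho(\T x)$.
\item Let $W$ be a linearly ordered abelian group. A function of a tuple has
\emph{degree} $d$ if it is a sum of functions that each depend on at most $d$
entries. We say that $\varphi$ has degree $d$ if, for each $\T e$, it has degree
$d$ as a function of $(\rho(\T x))_{\T x\in\fv(\T e)}$.
\item A set of \emph{pieces} for a certificate is a finite set $\Phi$ of
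functions with $\mu(s)\in\{\varphi(s)\mid\varphi\in\Phi\}$ for every measure
$\mu$ and every state $s$ on a call chain of a program in $\PP$.
\item A certificate is \emph{unary}, or \emph{of degree $d$}, if it comes with a
set of pieces that are all unary, or all of degree $d$. It is
\emph{$(K,C)$-bounded} if it has at most $K$ measures, at most $K$ pieces and at
most $C$ control points.
\end{enumerate}
\end{defi}

Thus ``degree $d$'' means ``degree at most $d$''. The piece that a measure uses
may depend on the whole state in any way, so maxima and minima are included. A
unary certificate can be regarded as having degree 1: embed $W$ in the free
abelian group on $W$, ordered by the sign of the coefficient of the greatest
generator that occurs.

\begin{exa}
The ordinal rank, in any well-founded order, of the closure found at a given
position inside $\rho(\T x)$ is unary. The length of the term obtained from
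$\T e:\rho$ by carrying out all substitutions has degree 1. Given any
integer-valued notions of size for values, a polynomial of total degree $d$ in
the sizes of the $\rho(\T x)$ has degree $d$. So does a lexicographically ordered
tuple of such polynomials.
\end{exa}

\begin{lem}\label{lem-jb}
If the analysis of \cite{JB08} accepts a program, or a regular set of programs,
then that program or set has a unary certificate.
\end{lem}

The proof is in Appendix \ref{app-jb}. It covers the parameter $\epsilon$ of
\cite{JB08}, which stands for the whole state.

\section{A family of simply typed programs}

\subsection{The programs}

In a term with index $i\geq1$ below, $\zs$ and $\ws$ are lists of $2i-1$
distinct variables.
\[
\begin{array}{lcll}
\T{id}&=&\lambda\T k.\lambda\T z.\ \T{k\,z}&:\tau_2\\
\T{two}_i&=&\lambda\T r.\lambda\T k.\lambda\zs.\
   \T r\,(\lambda\ws.\,\T{r\,k}\,\ws)\,\zs&:\tau_{2i+1}\\
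\T{zero}_i&=&\lambda\T r.\lambda\T k.\lambda\zs.\ \T k\,\zs&:\tau_{2i+1}\\
\T{succ}_i&=&\lambda\T u.\lambda\T r.\lambda\T k.\lambda\zs.\
   \T r\,(\lambda\ws.\,\T{u\,r\,k}\,\ws)\,\zs&:\tau_{2i+2}\\
\T{step}_i&=&\lambda\T m.\lambda\T r.\lambda\T k.\lambda\zs.\
   \T m\ \T{zero}_i\ \T{r\,k}\,\zs&:\tau_{2i+2}\to\tau_{2i+1}
\end{array}
\]
The types follow from $\T m:\tau_{2i+2}$, $\T u:\tau_{2i+1}$, $\T r:\tau_{2i}$,
$\T k:\tau_{2i-1}$ and $\zs,\ws:\tau_{2i-2},\ldots,\tau_0$. The first four terms
are $\eta$-expansions of the identity, two, zero and successor. Put
$\T{base}_1=\T{id}$ and $\T{base}_{i+1}=\T{succ}_i$.

\begin{defi}
For $D\geq1$ and programs $\T c_1,\ldots,\T c_D$, let
\[
 \T N_D=\T c_D\ \T{two}_D\ \T{base}_D,\qquad
 \T N_i=\T c_i\ (\T{step}_i\,\T N_{i+1})\ \T{base}_i\quad(1\leq i<D),
\]
and let $\T P_D(\T c_1,\ldots,\T c_D)=\T N_1\,\T I\,\T I$. The set $\PP_D$
consists of these programs for all Church numerals $\T c_1,\ldots,\T c_D$.
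\end{defi}

If $\T c_i:\tau_{2i+2}$ for all $i$, then $\T N_i:\tau_{2i}$ and the program has
type $\tau_0$. The set $\PP_D$ is regular in the sense of
\cite[Section 8]{JB08}: replace each $\T c_i$ by the nonterminal $\T{Num}$ of
the grammar $\T{Num}::=\lambda\T s.\lambda\T z.\T A$,
$\T A::=\T z\mid\T{s\,A}$.

\begin{exa}\label{exa-eta}
The program in the introduction is $\T P_1(\T n)$. Contracting the
$\eta$-redexes in $\T{two}_1$ and $\T{id}$, and renaming bound variables, gives
\[
 \T{Num}\ (\lambda\T r.\lambda\T k.\,\T{r\,(r\,k)})\
 (\lambda\T x_1.\T x_1)\ (\lambda\T x_2.\T x_2)\ (\lambda\T x_3.\T x_3),
\]
a close relative of the example $x+2^n$ in \cite{JB08}. Their analysis accepts
it. The approximate values of $\T r$ are $\lambda\T x_1.\T x_1$ and
$\lambda\T k.\,\T{r\,(r\,k)}$, and the only one of $\T k$ is
$\lambda\T x_2.\T x_2$. The call graph has two components with cycles. In
$\{\T A,\T{s\,A}\}$ the parameter $\epsilon$ descends. In
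$\{\T{r\,(r\,k)},\T{r\,k}\}$ the variable $\T r$ is preserved by the operand
call and descends at every $c$-call.
\end{exa}

\subsection{The main call chain}

Fix $D$ and $n_i$-iterators $\T c_i$ for $1\leq i\leq D$. We identify a closed
abstraction with its value. Define values $F_i(j)$ by
\begin{gather*}
 F_i(0)=\T{base}_i,\qquad F_D(j+1)=\T{two}_D\cdot F_D(j),\\
 F_i(j+1)=\T{step}_i\cdot F_{i+1}(n_{i+1})\cdot F_i(j)\quad(i<D).
\end{gather*}
These applications only bind variables, so they are defined, and $\T N_i$
evaluates to $F_i(n_i)$. Write $[r,k]$ and $[u,r,k]$ for the closures of
$\lambda\ws.\,\T{r\,k}\,\ws$ and $\lambda\ws.\,\T{u\,r\,k}\,\ws$ in which
$\T u,\T r,\T k$ are bound to $u,r,k$.

A state \emph{has form} $\form{v_0,\ldots,v_l}$ if it is
$\T e_0\cdots\T e_l:\rho$ with $\T e_j:\rho\Downarrow v_j$ for all $j$. If
$l\geq1$ and $v_0=\lambda\T x_1\ldots\lambda\T x_l.\T e:\rho_0$, its $c$-call
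leads to $\T e:\rho_0[\T x_1\mapsto v_1,\ldots,\T x_l\mapsto v_l]$. This gives
the following rules for forms. The tuple $\sigma$ has $2D-1$ entries in (R1) and
(R2), and $2i-1$ entries in (R3)--(R6).
\[
\begin{array}{llcl}
\text{(R1)}&\form{\T{two}_D\cdot r,\ k,\ \sigma}&\to_c&\form{r,\ [r,k],\ \sigma}\\
\text{(R2)}&\form{[r,k],\ \sigma}&\to_c&\form{r,\ k,\ \sigma}\\
\text{(R3)}&\form{\T{step}_i\cdot m\cdot r,\ k,\ \sigma}&\to_c&
    \form{m,\ \T{zero}_i,\ r,\ k,\ \sigma}\\
\text{(R4)}&\form{\T{zero}_i,\ r,\ k,\ \sigma}&\to_c&\form{k,\ \sigma}\\
\text{(R5)}&\form{\T{succ}_i,\ u,\ r,\ k,\ \sigma}&\to_c&\form{r,\ [u,r,k],\ \sigma}\\
\text{(R6)}&\form{[u,r,k],\ \sigma}&\to_c&\form{u,\ r,\ k,\ \sigma}\\
\text{(R7)}&\form{\T{id},\ k,\ \T I}&\to_c&\form{k,\ \T I}
\end{array}
\]
Let $s_0\to_c s_1\to_c\cdots$ be the sequence of $c$-calls from
$s_0=\T P_D(\T c_1,\ldots,\T c_D):[\,]$. We call its indices \emph{times}.

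\begin{defi}
For $0\leq i\leq D$, an \emph{$i$-context} is a tuple
\[
 \bigl(F_i(j_i),k_i,\ \ldots,\ F_1(j_1),k_1,\ \T I\bigr),
\]
where $0\leq j_l\leq n_l$ and the $k_l$ are values. Its $l$-th \emph{block} is
the pair $(F_l(j_l),k_l)$, and $j_l$ is the \emph{fuel} of that block. Its
\emph{label} is $(j_1,\ldots,j_i)$. Labels are ordered lexicographically, a
proper prefix being smaller.
\end{defi}

The next lemma describes the computation as a tree of nested time intervals.

\begin{lem}[Windows]\label{lem-window}
Suppose that $s_t$ has form $\form{\gamma}$ for an $i$-context
$\gamma=(F_i(j),k,\sigma)$, where $i\geq1$. Then there is an interval $[t,t']$
with $t'>t$, called a \emph{window with context $\gamma$}, such that $s_{t'}$ has
form $\form{k,\sigma}$. It contains disjoint windows, its \emph{children}, with
the following contexts.
\begin{enumerate}[\rm(a)]
\item If $j>0$ and $i=D$: first $(r,[r,k],\sigma)$ and then $(r,k,\sigma)$,
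where $r=F_D(j-1)$. Their first states are, respectively,
\[
 \T r\,(\lambda\ws.\,\T{r\,k}\,\ws)\,\zs:
    [\T r\mapsto r,\T k\mapsto k,\zs\mapsto\sigma]
 \quad\text{and}\quad
 \T{r\,k}\,\ws:[\T r\mapsto r,\T k\mapsto k,\ws\mapsto\sigma].
\]
\item If $j>0$ and $i<D$: only
$(F_{i+1}(n_{i+1}),\T{zero}_i,F_i(j-1),k,\sigma)$.
\item If $j=0$ and $i>1$: only $(r,[k,r,k'],\sigma')$, where
$\sigma=(r,k',\sigma')$.
\item If $j=0$ and $i=1$: there are no children.
\end{enumerate}
\end{lem}

\begin{proof}
There are finitely many labels, and each child has a smaller label than
$\gamma$. So we may construct windows by induction on labels. In case (a), use
(R1), the first child, (R2) and the second child. In case (b), use (R3), the
child and (R4). In case (c), use (R5), the child and (R6), with index $i-1$. In
case (d), use (R7).
\end{proof}

The state $s_0$ has form $\form{F_1(n_1),\T I,\T I}$. The resulting window is
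the \emph{root}, and its states make up the \emph{main chain}. From now on a
window is the root or one of its descendants. An \emph{$i$-window}, or window of
\emph{level} $i$, is one with an $i$-context. Its \emph{fuel} is that of its
$i$-th block.

\subsection{Inner blocks do not depend on outer blocks}

The \emph{core} of an $i$-window $X$ consists of $X$ and the descendants reached
from $X$ by paths on which all windows have level at least $i$.

\begin{lem}\label{lem-core}
Suppose that all $n_l\geq1$. Let $X$ be an $i$-window with context
$(\beta,\sigma)$, where $\beta$ is the $i$-th block, and let $Y$ be in its core.
\begin{enumerate}[\rm(1)]
\item The context of $Y$ is $(\theta,\sigma)$ for some $\theta$. The set of
tuples $\theta$ that occur in the core depends on $\beta$ but not on $\sigma$.
\item If the $i$-th block of $Y$ has fuel $j\geq1$, then $Y$ contains two
disjoint $i$-windows of fuel $j-1$ that belong to the core of $X$.
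\end{enumerate}
\end{lem}

\begin{proof}
(1) A path in the core uses cases (a) and (b) at levels $\geq i$, and case (c)
at levels $>i$. None of these reads or changes $\sigma$.

(2) Every window of level $>i$ has a child, whose level is at least $i$ and
whose $i$-th block has the same fuel. The tree is finite. So from any window in
the core we can descend, within the core, to an $i$-window without changing the
fuel of block $i$. Do this from $Y$. Then use case (b) until level $D$ is
reached, and case (a) once. This gives two disjoint windows whose $i$-th blocks
have fuel $j-1$. Descend from each of them to an $i$-window as before.
\end{proof}

\section{Threads that stall}

Fix a $(K,C)$-bounded certificate for $\T P_D(\T c_1,\ldots,\T c_D)$ with pieces
$\Phi$, and assume that all $n_i\geq1$. Put
\[
 \kappa=\lceil\log_2C+K\log_2(2K+1)\rceil .
\]

\begin{defi}
A \emph{trace} on a window $X$ is a non-increasing function $f:X\to W$ with
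$f(t)\in\{\varphi(s_t)\mid\varphi\in\Phi\}$ for all $t\in X$. For an integer
$\Lambda\geq1$, we say that \emph{traces stall at cost $\Lambda$} if every trace
on a 1-window $X$ of fuel $h\geq\Lambda$ is constant on some 1-window of fuel
$h-\Lambda$ contained in $X$.
\end{defi}

A stalled trace keeps one element of $W$ among the values of the measures
throughout a large window. Inside that window, the size-change condition supplies
a trace that avoids this element, and it stalls in turn. With $K$ measures this
can happen only $K$ times.

\begin{lem}[Stalling]\label{lem-stall}
If traces stall at cost $\Lambda$, then $n_1<(K+1)(\Lambda+\kappa)$.
\end{lem}

\begin{proof}
Suppose that $n_1\geq(K+1)(\Lambda+\kappa)$. By safety, fix a path
$q_0,q_1,\ldots$ that describes the main chain. For $p=0,\ldots,K+1$ we find a
1-window $X_p$ of fuel $n_1-p(\Lambda+\kappa)$ and distinct
$w_1,\ldots,w_p\in W$ such that
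\[
 \{w_1,\ldots,w_p\}\subseteq\{\mu(s_t)\mid\mu\in M\}
 \qquad\text{for all }t\in X_p.
\]
For $p=K+1$ this contradicts $|M|\leq K$. Let $X_0$ be the root, and suppose
that $X_p$ and $w_1,\ldots,w_p$ are given, with $p\leq K$.

\emph{Finding a cycle.} Divide $W$ into at most $2K+1$ \emph{zones}: the
singletons $\{w_l\}$ and the open intervals they leave. The zones are linearly
ordered. Colour each time $t\in X_p$ by $q_t$ together with the zone of
$\mu(s_t)$ for each $\mu\in M$. There are at most $2^\kappa$ colours.

Partition $X_p$ into intervals as follows. Start at the first remaining time and
end at the last time in $X_p$ that has the same colour. Each colour starts at
most one interval, so there are at most $2^\kappa-1$ cuts. By
Lemma \ref{lem-core}(2), $X_p$ contains $2^\kappa$ disjoint 1-windows whose fuel
is smaller by $\kappa$. One of them, say $X$, is not cut. Hence
$X\subseteq[a,b]\subseteq X_p$, where $a<b$ have the same colour.

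\emph{Finding a new trace.} The path $q_a,\ldots,q_b$ is a cycle. Repeated
forever, it has a thread of infinite descent. When this thread is at measure
$\mu$ and at the position of time $t$ in the cycle, assign it the zone of
$\mu(s_t)$. This is consistent where two laps meet, since $a$ and $b$ have the
same colour. By safety the zones along the thread never increase, so from some
point on they all equal one zone $Z$. A strict arc occurs after that point, so
$Z$ is not a singleton. In particular $Z$ contains none of $w_1,\ldots,w_p$. A
full lap after that point gives measures $\mu_a,\ldots,\mu_b$ such that
$f(t)=\mu_t(s_t)$ is non-increasing on $[a,b]$, with values in $Z$.

The restriction of $f$ to $X$ is a trace, and $X$ has fuel at least $\Lambda$.
So $f$ is constant on a 1-window $X_{p+1}\subseteq X$ of the required fuel. Let
$w_{p+1}$ be its value there.
\end{proof}

\section{The lower bounds}

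\subsection{No notion of size suffices}

\begin{lem}\label{lem-unary}
Let $D=1$. If there are at most $K$ pieces and all are unary, then traces stall
at cost $2K+2$.
\end{lem}

\begin{proof}
Let $f$ be a trace on a window $X$ with context $(F_1(h),k,\T I)$, where
$h\geq2K+2$. For
\[
 i\in\{h-K,\ldots,h\},\qquad j\in\{h-2K-1,\ldots,h-K-1\},
\]
define a descendant $X_{ij}$ of $X$ as follows. Take second children until the
fuel is $i$, then a first child, then second children until the fuel is $j$,
then a first child. Any two of these paths diverge, so the $(K+1)^2$ windows
$X_{ij}$ are disjoint. Each has fuel $j-1\geq h-2K-2$. By
Lemma \ref{lem-window}(a), the first state of $X_{ij}$ is
\[
 \T r\,(\lambda\T w.\,\T{r\,k\,w})\,\T z:
 \bigl[\T r\mapsto F_1(j-1),\ \T k\mapsto[F_1(i-1),k],\ \T z\mapsto\T I\bigr].
\]
Here $\T r$ depends only on $j$, and $\T k$ only on $i$. So each piece takes at
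most $K+1$ values on these states, and $f$ takes at most $K(K+1)<(K+1)^2$ values
at the corresponding times. Two such times $t<t'$ therefore have $f(t)=f(t')$.
Then $f$ is constant on $[t,t']$, which contains the window $X_{ij}$ that starts
at $t$. That window, or a descendant of it, has fuel exactly $h-2K-2$.
\end{proof}

\begin{thm}\label{thm-unary}
The set $\PP_1$ has no unary certificate. More precisely, if
$\T P_1(\underline n)$ has a $(K,C)$-bounded unary certificate, then
\[
 n<(K+1)\bigl(2K+2+\lceil\log_2C+K\log_2(2K+1)\rceil\bigr).
\]
\end{thm}

\begin{proof}
The inequality is trivial for $n=0$, and otherwise follows from
Lemmas \ref{lem-stall} and \ref{lem-unary}. A certificate for $\PP_1$ would
satisfy it for all $n$, with fixed $K$ and $C$.
\end{proof}

The main chain of $\T P_1(\underline n)$ has $3\cdot2^n-2$ calls. For fixed $K$,
the number of control points must therefore be at least a constant times a fixed
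positive power of the length of the computation. Together with
Example \ref{exa-eta}, the theorem also shows that $\eta$-expansion can take a
set accepted by \cite{JB08} to one that has no unary certificate.

\subsection{No fixed degree suffices}

Sums of sizes can take many values on a grid of states, so counting no longer
works. We use the classical fact that taking differences lowers degree. The drop
of a trace over a suitable window will be bounded by an iterated difference of a
piece, with one difference for each block. After $D$ differences a function of
degree $D-1$ vanishes. Put
\[
 g(x)=x\cdot4^{D(x+2)^D}.
\]

\begin{lem}\label{lem-degree}
Let $D\geq2$ and $n_1\geq1$. Suppose that there are at most $K$ pieces, all of
degree $D-1$, and that
\begin{equation}\label{eq-growth}
 n_D>K,\qquad n_i\geq2g(n_{i+1})+2\quad(2\leq i<D).
\end{equation}
Then traces stall at cost $2g(n_2)+2$.
\end{lem}

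\begin{proof}
\emph{The differences.} For $2\leq i\leq D$, call an $i$-window \emph{fresh} if
its $i$-th block is $(F_i(n_i),\T{zero}_{i-1})$. Let $B_i$ be the set of $i$-th
blocks that occur in the core of a fresh $i$-window. By
Lemma \ref{lem-core}(1), it is the same for all fresh $i$-windows. The labels in
such a core agree in their first $i-1$ entries, and $n_i\geq\cdots\geq n_D$. So
there are at most $(n_i+2)^D$ of them. Labels decrease along paths and windows
have at most two children, so $|B_i|\leq2^{(n_i+2)^D}$.

For a $D$-context $\gamma$, let $\hat\gamma$ be the state with expression
$\T{r\,k}\,\ws$ whose $2D+1$ variables are bound, in order, to the entries of
$\gamma$. Define sets $\Psi_i$ of functions on $(i-1)$-contexts by
\begin{align*}
 \Psi_{D+1}&=\{\gamma\mapsto\varphi(\hat\gamma)\mid\varphi\in\Phi\},\\
 \Psi_i&=\{\sigma\mapsto\psi(\beta,\sigma)-\psi(\beta',\sigma)\mid
      \psi\in\Psi_{i+1},\ \beta,\beta'\in B_i\}\qquad(2\leq i\leq D).
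\end{align*}
Then $|\Psi_i|\leq K\prod_{l=i}^D|B_l|^2\leq g(n_i)$ for $2\leq i\leq D$.

Every function in $\Psi_i$ has degree $i-2$. This is the hypothesis when
$i=D+1$. In a difference $\psi(\beta,\sigma)-\psi(\beta',\sigma)$, the summands
of $\psi$ that read neither entry of the $i$-th block cancel, and each other
summand has at least one of its arguments fixed. So the degree falls by one at
each step. In particular, \emph{the functions in $\Psi_2$ are constant}.

\smallskip
\emph{Two assertions.} Let $f$ be a trace on a 1-window $X^*$ of fuel
$h\geq2g(n_2)+2$. All windows below are $X^*$ or its descendants. For a window
$X=[t,t']$, put $\delta(X)=f(t)-f(t')$. Since $f$ is non-increasing, $\delta$ is
non-negative and monotone under inclusion. Also
$\delta(X)\geq\delta(Y)+\delta(Z)$ for disjoint $Y,Z\subseteq X$.

\begin{description}
\item[$\mathrm A(i)$, for $2\leq i\leq D$.] Let $X$ be a fresh $i$-window whose
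context ends in the $(i-1)$-context $\sigma$. There are $\psi\in\Psi_i$ and a
window $Y$ in the core of $X$ such that
\[
 \delta(Y)\leq\psi(\sigma)\leq\delta(X).
\]
\item[$\mathrm B(i)$, for $1\leq i<D$.] Let $X$ be an $i$-window of fuel
$j\geq2g(n_{i+1})+2$ whose context ends in the $(i-1)$-context $\sigma$. There
are $\psi\in\Psi_{i+1}$, two $i$-th blocks $\beta,\beta'$ that occur in the core
of $X$, and an $i$-window $Z$ of fuel at least $j-2g(n_{i+1})-2$ in that core,
such that
\[
 \delta(Z)\leq\psi(\beta,\sigma)-\psi(\beta',\sigma)\leq\delta(X).
\]
\end{description}

\emph{Proof of $\mathrm A(D)$.} Starting from $X$, take the second child $n_D$
times. This gives nested windows $X_1,\ldots,X_{n_D}$ with first times
$t_1<\cdots<t_{n_D}$ and contexts $\gamma_l=(\beta_l,\sigma)$, where
$\beta_l\in B_D$. By Lemma \ref{lem-window}(a), $s_{t_l}=\hat\gamma_l$. Since
$n_D>K$, there are $l<l'$ such that $f$ agrees with the same piece $\varphi$ at
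$t_l$ and at $t_{l'}$. Thus
\[
 f(t_l)-f(t_{l'})=\varphi(\hat\gamma_l)-\varphi(\hat\gamma_{l'})=\psi(\sigma)
\]
for some $\psi\in\Psi_D$. Let $Y$ be the first child of $X_l$. Then
$Y\subseteq[t_l,t_{l'}]\subseteq X$, which gives both inequalities.

\smallskip
\emph{$\mathrm A(i+1)$ implies $\mathrm B(i)$.} Put $X_0=X$. For
$l=0,\ldots,g(n_{i+1})$, suppose that $X_l$ is an $i$-window of fuel
$j-2l\geq2$ in the core of $X$. Its child $X_l'$ is a fresh $(i+1)$-window whose
context ends in $(\beta_l,\sigma)$, for a block $\beta_l$ of fuel $j-2l-1$. By
$\mathrm A(i+1)$ there are $\psi_l\in\Psi_{i+1}$ and $Y_l$ in the core of $X_l'$
with
\[
 \delta(Y_l)\leq\psi_l(\beta_l,\sigma)\leq\delta(X_l').
\]
The window $Y_l$ is in the core of $X$, and its $i$-th block is $\beta_l$ by
Lemma \ref{lem-core}(1). By Lemma \ref{lem-core}(2), it contains two disjoint
$i$-windows of fuel $j-2l-2$ in the core of $X$. Call them $X_{l+1}$ and $Z_l$.

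There are more indices than elements of $\Psi_{i+1}$, so
$\psi_l=\psi_{l'}=\psi$ for some $l<l'$. Since $X'_{l'}\subseteq X_{l+1}$, we
have
\[
 \delta(X_{l+1})+\delta(Z_l)\leq\psi(\beta_l,\sigma)\leq\delta(X)
 \qquad\text{and}\qquad
 0\leq\psi(\beta_{l'},\sigma)\leq\delta(X_{l+1}).
\]
Subtraction gives $\mathrm B(i)$, with $Z=Z_l$, $\beta=\beta_l$ and
$\beta'=\beta_{l'}$.

\smallskip
\emph{$\mathrm B(i)$ implies $\mathrm A(i)$, for $2\leq i<D$.} A fresh
$i$-window has fuel $n_i$, so $\mathrm B(i)$ applies to it by
\eqref{eq-growth}. The blocks $\beta,\beta'$ then lie in $B_i$, so the
difference in $\mathrm B(i)$ is the value at $\sigma$ of a member of $\Psi_i$.
Take $Y=Z$.

\smallskip
\emph{Conclusion.} By downward induction, $\mathrm B(1)$ holds. Apply it to
$X^*$. Its function $\psi\in\Psi_2$ is constant, so $\delta(Z)=0$, and $f$ is
constant on $Z$. By Lemma \ref{lem-core}(2), $Z$ is or contains a 1-window of
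fuel exactly $h-2g(n_2)-2$.
\end{proof}

One more degree is enough for a termination proof.

\begin{lem}\label{lem-upper}
For every $D\geq1$, the set $\PP_D$ has a certificate of degree $D$ with four
control points and two measures, both with values in $\mathbb N$.
\end{lem}

The proof is in Appendix \ref{app-upper}.

\begin{thm}\label{thm-degree}
For every $d\geq1$, the regular set $\PP_{d+1}$ of simply typed programs has a
certificate of degree $d+1$ with values in $\mathbb N$. It has no certificate of
degree $d$ over any linearly ordered abelian group.
\end{thm}

\begin{proof}
Let $D=d+1$. The first claim is Lemma \ref{lem-upper}. Suppose that $\PP_D$ has
a $(K,C)$-bounded certificate of degree $d$. Choose $n_D,\ldots,n_2$ to satisfy
\eqref{eq-growth}, and put $n_1=(K+1)(2g(n_2)+2+\kappa)$. The certificate is
also one for $\T P_D(\underline{n_1},\ldots,\underline{n_D})$. This contradicts
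Lemmas \ref{lem-stall} and \ref{lem-degree}.
\end{proof}

\subsection{Single $\lambda$-expressions}

A single terminating program always has a certificate without measures: use one
control point for each depth in its finite call tree. The question here is how
small a certificate can be.

\begin{thm}\label{thm-closed}
Fix $d\geq1$. There are closed, simply typable $\lambda$-expressions $\T Q_N$ of
length $O(N)$, not counting types, with the following property. For all
sufficiently large $N$, every $(K,C)$-bounded certificate of degree $d$ for
$\T Q_N$ has $\max(K,C)\geq\tow(N)$.
\end{thm}

\begin{proof}
Let $D=d+1$, $\T c_i=\T E_{N+2(D-i)}$ and
$\T Q_N=\T P_D(\T c_1,\ldots,\T c_D)$. This term has length $O(N)$. By
Lemma \ref{lem-tower} it is simply typable, and $\T c_i$ is an $n_i$-iterator,
where $n_D=\tow(N)$ and $n_i=2^{2^{n_{i+1}}}$.

Suppose that $K,C<\tow(N)$. Since $\log_2g(x)$ is bounded by a polynomial in
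$x$, condition \eqref{eq-growth} holds for large $N$. As $K,C<n_2$,
Lemmas \ref{lem-stall} and \ref{lem-degree} give
\[
 2^{2^{n_2}}=n_1<
 n_2\bigl(2g(n_2)+2+\lceil\log_2n_2+n_2\log_2(2n_2)\rceil\bigr).
\]
The logarithm of the right side is bounded by a polynomial in $n_2$, so this
fails for large $N$.
\end{proof}

Thus an analysis that accepts every closed simply typable term, by explicitly
listing a certificate of some fixed degree, needs non-elementary time.

\section{Concluding matters}

The gap between the analysis of \cite{JB08} and simple types is not only a
matter of precision. For programs over Church numerals, it remains under every
finite flow abstraction and every choice of measures of a fixed degree. For
closed terms, closing it at a fixed degree takes non-elementary certificates.

These bounds concern size-change graphs for the calls of the program as it is
given. They do not apply to methods that first transform the program, as
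Example \ref{exa-eta} shows. Nor do they address type-based methods, graphs with
richer arc labels, or transition invariants \cite{PR04}. We leave open whether
every simply typed program over Church numerals has a certificate whose measures
are polynomials, of a degree depending on the program, in natural-number sizes
of individual values.

\appendix

\section{Proof of Lemma \ref{lem-jb}}\label{app-jb}

\begin{proof}
Let $L(\T e)$ be the length of $\T e$, and let
$H(\T e:\rho)=\max\{1+H(\rho(\T x))\mid\T x\in\fv(\T e)\}$, with
$\max\emptyset=0$. Put $\|\T e:\rho\|=(H(\T e:\rho),L(\T e))$. The
\emph{parameters} of a state $\T e:\rho$ in \cite{JB08} are its free variables
$\T x$, denoting $\rho(\T x)$, and $\epsilon$, denoting the state itself. The
analysis accepts when every infinite path from the program in its finite
approximate call graph has a thread of infinite descent. We use three facts from
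that paper.
\begin{enumerate}[(i)]
\item Its order on states satisfies: $s\succ s'$ implies $\|s\|>\|s'\|$
lexicographically \cite[Appendix C]{JB08}.
\item Each call $s\to s'$ generates a graph $G$ from the parameters of $s$ to
those of $s'$. Its $=$ arcs relate equal states, and its $\downarrow$ arcs relate
states in the order $\succ$. For a single program, every call chain is followed
by a path of the approximate call graph that carries these graphs
\cite[Section 6]{JB08}.
\item For a regular set, every call chain of a member is followed by a path on
which each call is matched by one edge, possibly preceded by a grammar edge. Let
$G'$ be the graph, or composite graph, that matches $s\to s'$. Its arcs from
parameters of $s$ to parameters of $s'$ belong to $G$. An arc from a variable
$\T x$ that is not a parameter of $s$ can only be
$\T x\stackrel{=}{\to}\T x$, and then $\T x$ is not a parameter of $s'$ either
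\cite[Section 8, the relation $T$ and the simulation lemmas]{JB08}.
\end{enumerate}

Let $W$ be $\mathbb N^2$, ordered lexicographically, with a new least element
$\bot$. Put $\mu_\epsilon(s)=\|s\|$. For each of the finitely many variables
$\T x$ of the program and grammar, let $\mu_{\T x}(\T e:\rho)$ be
$\|\rho(\T x)\|$ if $\T x\in\fv(\T e)$, and $\bot$ otherwise. Each $\mu_{\T x}$
is unary. The element $\mu_\epsilon(\T e:\rho)$ is either $(0,L(\T e))$ or
$(1+H(\rho(\T x)),L(\T e))$ for some $\T x$. So finitely many unary pieces
suffice.

Use the reachable part of the approximate call graph, with each grammar edge
composed with the edges that follow it. Read $=$ as $\geq$ and $\downarrow$ as
$>$. The size-change condition is inherited. Arcs between parameters of the
actual states are safe by (i)--(iii). By (iii), any other arc goes either from
an element of $\mathbb N^2$ to $\bot$, or non-strictly from $\bot$ to $\bot$. So
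it is safe too.
\end{proof}

\section{Proof of Lemma \ref{lem-upper}}\label{app-upper}

\begin{proof}
Give each value $v$ a positive integer weight $|v|$, by recursion on its
structure:
\[
\begin{array}{lll}
 |\T{two}_D\cdot r|=2|r|+2, &
 |\T{step}_i\cdot m\cdot r|=|r|(|m|+1)+1,\quad & |\T{succ}_i|=3,\\[1mm]
 |[r,k]|=|k|+|r|+1,\quad & |[u,r,k]|=|k|+|r||u|+1. &
\end{array}
\]
All other values have weight 1. For a tuple $(v_l,\ldots,v_1,v_0)$ with
$l\geq1$, put $R_l=|v_l|$. For $1\leq j<l$, put $R_j=|v_j|+R_{j+1}$ if $j$ is
odd and $R_j=|v_j|R_{j+1}$ if $j$ is even. The \emph{rank} of the tuple is
\[
 R_1=|v_1|+|v_2|\bigl(|v_3|+|v_4|(\cdots)\bigr).
\]

\emph{The rank decreases along the main chain.} Each of the rules (R1)--(R7)
keeps a final segment of $2i-1$ entries, where $i=D$ in (R1) and (R2), and $i=1$
in (R7). With that segment fixed, the rank is a strictly increasing function of
$R_{2i-1}$. This quantity decreases in every case:
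\[
\begin{array}{l|l|l}
 &\text{before}&\text{after}\\\hline
 \text{(R1)}&|k|+2|r|+2&|k|+2|r|+1\\
 \text{(R2)}&|k|+|r|+1&|k|+|r|\\
 \text{(R3)}&|k|+|r|(|m|+1)+1&|k|+|r|(|m|+1)\\
 \text{(R4)}&|k|+|r|&|k|\\
 \text{(R5)}&|k|+|r||u|+3|r|&|k|+|r||u|+|r|+1\\
 \text{(R6)}&|k|+|r||u|+1&|k|+|r||u|\\
 \text{(R7)}&|k|+1&|k|
\end{array}
\]

\emph{The rank has degree $D$.} After the first state, the expressions on the
main chain are the finitely many bodies entered by (R1)--(R7). Each is a
variable applied to at most $2D$ variables and abstractions. For such an
expression $\T e$ and any $\rho$, let $\mu(\T e:\rho)$ be the rank of the tuple
of values of these components. For $\T P\in\PP_D$, let $\mu(\T P:[\,])$ be the
rank of $(F_1(n_1),\T I,\T I)$, which depends on the expression alone. Put
$\mu=0$ on all other expressions.

The rank is a polynomial of degree at most $D$ in the weights of the entries.
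The weight $|v_{2i-1}|$ occurs in just one monomial, which has degree $i$. An
entry is the value of a variable, with three exceptions. The entry $\T{zero}_i$
has constant weight. The entry $[r,k]$ created by (R1) has a weight that is
linear in $|r|$ and $|k|$. The entry $[u,r,k]$ created by (R5) has a quadratic
weight, but it stands at position $2i-1$ with $i\leq D-1$. Hence $\mu$ has
degree $D$.

\emph{Calls outside the main chain.} A call chain contains at most two $c$-calls
that are not on the main chain. Suppose first that it leaves the main chain by
an $r$- or $d$-call from a state other than $s_0$. Such calls reach only
variables, abstractions and applications that lack at least one argument. A
$c$-call from one of the latter leads to an abstraction, where the chain ends.
The $c$-call from the last state of the main chain, of form
$\form{\T I,\T I}$, leads to a variable, where the chain ends too.

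From $s_0$, the applications reached by $r$- and $d$-calls are $\T N_1\,\T I$,
the terms $\T N_i$, their operators, and the terms $\T{step}_i\,\T N_{i+1}$. A
$c$-call from any of them except $\T N_i$ leads to an abstraction. The $c$-call
from $\T N_i$ leads to the body $\T s^{n_i}(\T z)$ of a numeral. The next
$c$-call, if any, applies $\T{two}_D$ or $\T{step}_i\cdot F_{i+1}(n_{i+1})$ to
one argument, and so leads to an abstraction.

\emph{The certificate.} The measures, which are also the pieces, are $\mu$ and
the length $L$ of the expression. Take control points $q_0,q_1,q_2,q_3$, with an
edge from each to the next that carries the empty graph. Put a loop with the arc
$(\mu,>,\mu)$ at $q_0$, and a loop with the arc $(L,>,L)$ at each of the others.
A call chain is described by staying at $q_0$ along the main chain, moving to
$q_1$ on leaving it, and advancing at each later $c$-call. This is safe, because
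$r$- and $d$-calls decrease $L$. Every infinite path eventually repeats one
loop, so the size-change condition holds.
\end{proof}

\end{document}
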